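# A Threshold for the Number of Representative Scenarios in Quadratic Distributionally Robust Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Scenario reduction for distributionally robust optimization replaces each cluster of scenarios by a representative. If the scenarios of a cluster are vectors that agree pairwise up to a factor $\kappa$, one representative gives the approximation guarantee $\kappa$. We ask how many representatives are needed for a guarantee $t$ when the scenarios are positive definite $n\times n$ matrices. For fixed $\kappa,t>1$, the worst-case number is $\exp(\Theta(n^2))$ if $t\le\kappa$. It lies between $\exp(\Omega(n))$ and $\exp(O(n\log n))$ if $\kappa<t<\kappa^2$, and it equals one if $t\ge\kappa^2$. An arbitrarily small fixed slack thus lowers the exponent from the dimension of the scenario space to about its square root. The lower bounds also hold for the actual worst-case loss of the reduced problem. The upper bound in the middle range depends on $t$ and $\kappa$ only through $t/\kappa$. It follows from a list version of John's theorem: for every symmetric convex body, $\exp(O_\varepsilon(n\log n))$ ellipsoids suffice to separate, up to a factor $1+\varepsilon$, every inscribed ellipsoid from every circumscribed one.

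## 1 Introduction

Distributionally robust optimization (DRO) minimizes the largest expected cost over a set of probability distributions. Its reformulations grow with the number of scenarios, which makes it attractive to merge similar ones. Aigner, Denzler, Liers, Pokutta and Sharma [1] do so by partitioning the scenario set, choosing a representative for each part and adding up the probabilities. Their multiplicative guarantee holds for all feasible sets and all ambiguity sets at once.

For vector scenarios, they determine the best representative of a cluster and bound the guarantee in terms of the number of clusters. For matrix scenarios, such as covariance matrices in portfolio optimization, they give a mixed-integer semidefinite program but no counterpart of these results. This paper studies that counterpart.

**Problem setting.** Let $n\ge2$, and let $\mathcal S$ be a nonempty compact subset of the cone $\mathbb S^n_{++}$ of real symmetric positive definite matrices. For a feasible set $\mathcal X\subseteq\mathbb R^n$ and an ambiguity set $\mathcal P$ of distributions on $\mathcal S$, consider

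$$\min_{x\in\mathcal X}\ \sup_{\mathbb P\in\mathcal P}\ \mathbb E_{Q\sim\mathbb P}\,[x^\top Qx].\tag{DRO}$$

A *reduction of size $K$* consists of a Borel partition $\mathcal S_1,\dots,\mathcal S_K$ of $\mathcal S$ and representatives $\tilde Q_1,\dots,\tilde Q_K\in\mathbb S^n_{++}$. It leads to the problem

$$\min_{x\in\mathcal X}\ \sup_{\mathbb P\in\mathcal P}\ \sum_{j=1}^K\mathbb P(\mathcal S_j)\,x^\top\tilde Q_jx.\tag{DROred}$$

The reduction has *guarantee $t$* if, in the semidefinite order,

$$\tilde Q_j\preceq Q\preceq t\,\tilde Q_j\qquad\text{for all }j\text{ and all }Q\in\mathcal S_j.\tag{1}$$

This is the product $\alpha\beta$ of [1, Section 5], normalized by $\beta=1$. Under (1), the objective of (DRO) lies between that of (DROred) and $t$ times that of (DROred). Every minimizer of (DROred) is therefore a $t$-approximation for (DRO). We write $K_t(\mathcal S)$ for the least size of a reduction with guarantee $t$.

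**Motivation for counting representatives.** The *spread* of a scenario set is the least $\kappa$ such that $Q\preceq\kappa Q'$ for all of its members $Q,Q'$. Each cluster in (1) has spread at most $t$. For vectors with the componentwise order, this necessary condition is also sufficient, because the componentwise minimum is a valid representative [1, Lemma 3.1].

For matrices, the function $\min_Qx^\top Qx$ would do the same job, but it is usually not a quadratic form. To stay within the problem class, one has to split the cluster further. We therefore study

$$K_n(\kappa,t)=\sup\{K_t(\mathcal S):\ \mathcal S\subset\mathbb S^n_{++}\text{ has spread at most }\kappa\}.$$

The vector analogue of this number equals one for all $t\ge\kappa$.

### 1.1 Related Work

Scenario reduction is classical in stochastic programming [2]. Goerigk and Khosravi [3] prove multiplicative guarantees for robust linear problems, and [1] treats general ambiguity sets. Finding one optimal matrix representative amounts to finding a smallest enclosing ball in the Thompson metric, a problem studied by Mostajeran, Grussler and Sepulchre [4].

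One representative always achieves $t=\kappa^2$, and John's theorem [5] gives $t=n\kappa$. Below these values, the best general bound we know of is the volumetric estimate $\exp(O_{\kappa,t}(n^2))$.

The Euclidean analogue of our question is Grünbaum's problem of covering a set of diameter one by balls of radius $1/2$. There the worst case is exponential in the dimension [6, 7]. By Rogers' covering estimate [8], it remains so for radius $1/2+\varepsilon$ with small fixed $\varepsilon$. In the Frobenius norm, a small slack therefore leaves the exponent at order $n^2$.

Small families of interpolating quadratic forms are known for special norms. For example, the little Grothendieck inequality [9] shows that diagonal matrices interpolate, up to a factor $\pi/2$, between the forms below and the forms above $\|x\|_\infty^2$. Our result holds for every norm and every factor above one. Milman's $M$-ellipsoid and Pisier's refinement [10] also trade a number exponential in $n$ for a bounded distortion, but they concern coverings by translates. A combinatorial relative is Yannakakis' separation of cliques from stable sets [11].

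The proofs use several established ideas. We insert a regular function between two envelopes, as Lasry and Lions do [12], and we use Gaussian interpolation [13]. We also use matrix multiplicative updates [14]. Short sequences of updates have served to construct nets in the work of Aaronson [15] and of Dadush, Jiang and Reis [16]. The random construction in Section 4.2 follows the pattern of [6, 7].

### 1.2 Contribution

1. We show that $\log K_n(\kappa,t)$ has order $n^2$ for $t\le\kappa$, and order $n$ up to a factor $\log n$ for $\kappa<t<\kappa^2$.
2. We prove an interpolation theorem for the semidefinite order. Its bound does not depend on the number of matrices or on their condition numbers.
3. We prove the lower bounds for the actual worst-case loss, so a sharper analysis of the same reductions cannot avoid them.
4. We derive corresponding results for ellipsoids and for Grünbaum's problem in the spectral norm.

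### 1.3 Outline

Section 2 states the main results. Section 3 proves the interpolation theorem, and Section 4 proves the lower bounds. Section 5 contains the geometric consequences. Three integral computations are deferred to the appendix.

## 2 Reduction of Matrix Scenarios with Approximation Guarantee

Throughout, $|\cdot|$ is the Euclidean norm and $\|\cdot\|$ is the spectral norm. Logarithms are natural, and $C$ denotes absolute constants that may change from line to line. For $\gamma>1$, put

$$\omega(\gamma)=\begin{cases}(\gamma-1)^{-2}\log\dfrac{2}{\gamma-1},&1<\gamma<2,\\[2mm] \gamma^{-1/2},&\gamma\ge2.\end{cases}$$

### 2.1 Number of Representative Scenarios

**Theorem 2.1.** *Let $n\ge2$, $\kappa>1$, $t>1$ and $\gamma=t/\kappa$.*

*(i) If $t\le\kappa$, then*
$$\frac{\log2}{2}\Big\lfloor\frac{n^2}{4}\Big\rfloor\ \le\ \log K_n(\kappa,t)\ \le\ \frac{n(n+1)}2\log\Big(1+2\kappa^2\,\frac{t+1}{t-1}\Big).$$

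*(ii) If $\kappa<t<\kappa^2$, then*
$$\frac n{16}\big(\gamma^{-1/2}-\kappa^{-1/2}\big)^2-\log(12n^5)\ \le\ \log K_n(\kappa,t)\ \le\ C\,\omega(\gamma)\,n\log n.$$

*(iii) If $t\ge\kappa^2$, then $K_n(\kappa,t)=1$.*

The upper bound in (ii) rests on the following theorem.

**Theorem 2.2.** *Let $\mathcal A,\mathcal B\subset\mathbb S^n_{++}$ be nonempty sets with $Q\preceq R$ for all $Q\in\mathcal A$ and $R\in\mathcal B$. For every $\gamma>1$, there is a finite list $\mathcal L\subset\mathbb S^n_{++}$ with*
$$\log|\mathcal L|\le C\,\omega(\gamma)\,n\log n$$
*such that every pair $(Q,R)\in\mathcal A\times\mathcal B$ satisfies $Q\preceq X\preceq\gamma R$ for some $X\in\mathcal L$.*

*Proof of the upper bounds in Theorem 2.1.* Let $\mathcal S$ have spread at most $\kappa$. It suffices to cover $\mathcal S$ by sets of the form $\{Q:\tilde Q\preceq Q\preceq t\tilde Q\}$, since each scenario can then be assigned to the first set that contains it.

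For (iii), take $\tilde Q=Q_0/\kappa$ with any $Q_0\in\mathcal S$.

For (ii), apply Theorem 2.2 to $\mathcal A=\mathcal S$ and $\mathcal B=\kappa\mathcal S$. For each $Q\in\mathcal S$, the pair $(Q,\kappa Q)$ gives some $X\in\mathcal L$ with $X/t\preceq Q\preceq X$.

For (i), a congruence allows us to assume $I\in\mathcal S$. Then $\kappa^{-1}I\preceq Q\preceq\kappa I$ on $\mathcal S$. Let $r=(t-1)/(\kappa(t+1))$. By comparing volumes, a maximal $r$-separated subset of $\mathcal S$ in the spectral norm has at most $(1+2\kappa/r)^{n(n+1)/2}$ elements. Every $Q\in\mathcal S$ is within distance $r$ of one of them, say $Z$. Hence $(1-r\kappa)Z\preceq Q\preceq(1+r\kappa)Z$, and the ratio of the two factors is $t$. ∎

### 2.2 Arbitrary Scenario Sets

Let $\chi_\kappa(\mathcal S)$ be the least number of sets of spread at most $\kappa$ that cover $\mathcal S$. It is the chromatic number of the graph that joins two scenarios whenever they have spread above $\kappa$. Applying Theorem 2.2 as above to each color class gives the following comparison.

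**Corollary 2.3.** *For every scenario set $\mathcal S$ and all $\kappa,\gamma>1$,*
$$\chi_{\gamma\kappa}(\mathcal S)\ \le\ K_{\gamma\kappa}(\mathcal S)\ \le\ e^{C\omega(\gamma)\,n\log n}\,\chi_\kappa(\mathcal S).$$

Pairwise comparisons thus determine $\log K_t(\mathcal S)$, a quantity that can have order $n^2$, up to a factor $1+\varepsilon$ in $t$ and an additive error $O_\varepsilon(n\log n)$.

## 3 Construction of Representative Scenarios

We prove Theorem 2.2 by starting from John's ellipsoid and improving it in steps. A step may depend on the pair $(Q,R)$, but it is drawn from a small set that does not. The list consists of all matrices that can be reached.

### 3.1 A Small Set of Search Directions

Let $u$ be the square of a norm on $\mathbb R^n$. Call a pair $A,B\in\mathbb S^n_{++}$ *admissible for $u$* if
$$x^\top Ax\le u(x)\le x^\top B^{-1}x\qquad\text{for all }x.$$

**Lemma 3.1.** *There are squares of seminorms $h,\bar h$ with $h(x)+\bar h(x)=|x|^2$ such that every admissible pair satisfies*
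$$\bar h(x)\le x^\top(I+A)^{-1}x,\qquad h(x)\le x^\top(I+B)^{-1}x.$$

*Proof.* Take the Moreau envelope of $u$ and its complement,
$$h(x)=\min_y\{u(y)+|x-y|^2\},\qquad\bar h(x)=\max_y\{2x^\top y-|y|^2-u(y)\}.$$
Their sum is $|x|^2$. Both functions are convex, nonnegative, even and homogeneous of degree two, so their square roots are seminorms. Replacing $u(y)$ by $y^\top Ay$ in the maximum gives the first inequality. Choosing $y=B(I+B)^{-1}x$ in the minimum gives the second. ∎

The search directions will be Hessians of a smoothed version of $h$. They are indexed by points of $\mathbb R^n$, which is why the exponent has order $n$.

**Lemma 3.2.** *Let $\sigma>0$ and $0<\delta<1$. There is a finite set $\mathcal Y$ of symmetric matrices $0\preceq Y\preceq I$, depending only on $u,\sigma,\delta$, with*
$$\log|\mathcal Y|\le Cn\log\Big(1+\frac4{\delta\sigma^2}\Big)+C\log\frac n\delta$$
*and the following property. Let $(A,B)$ be admissible, let $U,V\succeq0$ satisfy $\operatorname{tr}U+\operatorname{tr}V=1$, and put*
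$$\varrho=\operatorname{tr}\big(U(I+A)^{-1}\big)+\operatorname{tr}\big(V(I+B)^{-1}\big).$$
*Then some $Y\in\mathcal Y$ satisfies*
$$\ell(Y):=\operatorname{tr}\big(U(I-Y)\big)+\operatorname{tr}(VY)\ \le\ \varrho+2\sigma\sqrt\varrho+2\delta.\tag{2}$$

*Proof.* Let $\tau=\sigma^2/(2n)$, let $g_1,g_2\sim N(0,\tau I)$ be independent, and put $g=g_1+g_2$. Then $\mathbb E|g|^2=\sigma^2$. Define
$$h_1(x)=\mathbb E\,h(x+g_1),\qquad H(x)=\tfrac12\nabla^2h_1(x).$$
The function $h_1$ is smooth and convex, and $|x|^2-h_1(x)=\mathbb E\,\bar h(x+g_1)-n\tau$ is convex too. Hence $0\preceq H(x)\preceq I$ and $0\le\ell(H(x))\le1$ for all $x$.

*Step 1: the inequality holds on average.* Let $z_0\sim N(0,V)$ and $z_1\sim N(0,U)$ be independent of each other and of $g_1,g_2$. Set $z_\theta=\sqrt\theta\,z_1+\sqrt{1-\theta}\,z_0$. Since $H$ is bounded, Gaussian integration by parts gives
$$\frac{d}{d\theta}\,\mathbb E\,h_1(z_\theta+g_2)=\mathbb E\operatorname{tr}\big((U-V)H(z_\theta+g_2)\big),\qquad0<\theta<1.$$
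Let $m(z)=\mathbb E\,\ell(H(z+g_2))$ and $\bar m=\int_0^1\mathbb E\,m(z_\theta)\,d\theta$. Using $\ell(Y)=\operatorname{tr}U-\operatorname{tr}((U-V)Y)$, we obtain
$$\begin{aligned}\bar m&=\operatorname{tr}U-\mathbb E\,h(z_1+g)+\mathbb E\,h(z_0+g)\\&=\mathbb E\,\bar h(z_1+g)+\mathbb E\,h(z_0+g)-\sigma^2.\end{aligned}$$

The map $(v,w)\mapsto(\mathbb E\,\bar h(v)+\mathbb E\,h(w))^{1/2}$ is a seminorm on pairs of square-integrable random vectors. By Lemma 3.1, it is at most $\sqrt\varrho$ at $(z_1,z_0)$ and equals $\sigma$ at $(g,g)$. The triangle inequality yields
$$\bar m\le(\sqrt\varrho+\sigma)^2-\sigma^2=\varrho+2\sigma\sqrt\varrho.$$

*Step 2: the inequality holds on a large set.* We have $\int_0^1\mathbb E|z_\theta|^2d\theta=1/2$. Hence some point $z$ satisfies
$$m(z)+\delta|z|^2\le\bar m+\delta/2.$$
Since $\bar m\le1$, this implies $|z|^2\le2/\delta=qn\tau$, where $q=4/(\delta\sigma^2)$.

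Let $G$ be the set of points $w$ for which $H(w)$ satisfies (2), and let $\mu=N(z,\tau I)$. The set $G$ contains all $w$ with $\ell(H(w))\le m(z)+\delta$. Markov's inequality therefore gives
$$\mu(G)\ge1-\frac{m(z)}{m(z)+\delta}\ge\frac\delta2.$$
Now let $\nu=N(0,(1+q)\tau I)$, which does not depend on $A,B,U,V$. By Lemma A.1,
$$\nu(G)\ge\zeta:=\tfrac14\delta^2(1+q)^{-3n/2}.$$

*Step 3: finitely many points suffice.* Every such set $G$ is the preimage under $H$ of the solution set of one linear inequality. These sets thus form a family of VC dimension at most $D=n(n+1)/2+1$. The $\varepsilon$-net theorem of Haussler and Welzl [17, Theorem 10.2.4] states that, for a family of VC dimension at most $D$, some set of at most $CD\zeta^{-1}\log\zeta^{-1}$ points meets every member of probability at least $\zeta$. Apply it to $\nu$, and let $\mathcal Y$ be the image of the resulting set under $H$. ∎

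### 3.2 Improving a Representative

Let $\mathcal A,\mathcal B$ be as in Theorem 2.2, and set $u(x)=\sup_{Q\in\mathcal A}x^\top Qx$. This is the square of a norm, and
$$x^\top Qx\le u(x)\le x^\top Rx\qquad\text{for all }Q\in\mathcal A,\ R\in\mathcal B.\tag{3}$$

For a pair $(Q,R)$ and $X\in\mathbb S^n_{++}$, let $\lambda_1,\dots,\lambda_{2n}>0$ be the eigenvalues of $X^{-1}Q$ together with those of $XR^{-1}$. Define
$$\Lambda_p(X)=\Big(\frac1{2n}\sum_{i=1}^{2n}\lambda_i^p\Big)^{1/p},\qquad\Lambda_\infty(X)=\max_i\lambda_i.$$
Then $\Lambda_p\le\Lambda_\infty\le(2n)^{1/p}\Lambda_p$. Moreover, $\Lambda_\infty(X)\le e^a$ is equivalent to $Q\preceq e^aX\preceq e^{2a}R$.

**Lemma 3.3.** *Let $p\ge1$, $1<L\le\sqrt n$ and $\eta=(L-1)/(L+1)$. For every $X\in\mathbb S^n_{++}$, there is a set $\mathcal N(X)\subset\mathbb S^n_{++}$, depending only on $u,X,p,L$, with*
$$\log\big(1+|\mathcal N(X)|\big)\le C\,\frac nL\log\frac2\eta$$
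*and the following property. For every pair $(Q,R)$ with $\Lambda_p(X)\ge L$, some $X'\in\mathcal N(X)$ satisfies*
$$\Lambda_p(X')^p\le(1-\eta^2/16)\,\Lambda_p(X)^p.$$

*Proof.* Apply Lemma 3.2 to the function $x\mapsto u(X^{-1/2}x)$, with $\sigma=\eta\sqrt L/16$ and $\delta=\eta/16$. Define
$$\mathcal N(X)=\Big\{X^{1/2}\exp\Big(\frac{\eta}{4p}(2Y-I)\Big)X^{1/2}:\ Y\in\mathcal Y\Big\}.$$
Here $4/(\delta\sigma^2)=2^{14}/(\eta^3L)$. If $L\ge2$, then $\eta\ge1/3$, and $\log|\mathcal Y|\le C(n/L+\log n)\le Cn/L$ because $L\le\sqrt n$. If $L<2$, then $\log|\mathcal Y|\le Cn\log(2/\eta)$. This proves the size bound.

Fix a pair with $\Lambda_p(X)\ge L$. By (3), the matrices
$$A=X^{-1/2}QX^{-1/2},\qquad B=X^{1/2}R^{-1}X^{1/2}$$
are admissible for $u(X^{-1/2}\,\cdot\,)$. Put $\Phi=\operatorname{tr}A^p+\operatorname{tr}B^p$, $U=A^p/\Phi$ and $V=B^p/\Phi$.

The function $\varphi(y)=y/(1+y^{1/p})$ is concave on $(0,\infty)$, since
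$$\varphi'(y)=\frac{1-1/p}{1+y^{1/p}}+\frac{1/p}{(1+y^{1/p})^2}$$
is decreasing. Jensen's inequality gives
$$\varrho=\frac{\sum_i\varphi(\lambda_i^p)}{\sum_i\lambda_i^p}\le\frac1{1+\Lambda_p(X)}\le\frac1{1+L}=\frac{1-\eta}2.$$
In particular, $2\sigma\sqrt\varrho\le\eta/8$. By (2), some $Y\in\mathcal Y$ has $\ell(Y)\le1/2-\eta/4$. The matrix $W=2Y-I$ then satisfies $\|W\|\le1$ and
$$\operatorname{tr}\big((U-V)W\big)=1-2\ell(Y)\ge\eta/2.$$

Let $X'$ be the corresponding member of $\mathcal N(X)$. The matrices $X'^{-1}Q$ and $X'R^{-1}$ are similar to $e^{-\eta W/(4p)}A$ and $e^{\eta W/(4p)}B$, respectively. The Araki–Lieb–Thirring inequality [18] states that
$$\operatorname{tr}(D^{1/2}AD^{1/2})^p\le\operatorname{tr}(A^pD^p)\qquad\text{for }A,D\succeq0,\ p\ge1.$$
Together with $e^y\le1+y+y^2$ for $|y|\le1$, it gives
$$\begin{aligned}\frac{\Lambda_p(X')^p}{\Lambda_p(X)^p}&\le\operatorname{tr}(Ue^{-\eta W/4})+\operatorname{tr}(Ve^{\eta W/4})\\&\le1-\frac\eta4\operatorname{tr}\big((U-V)W\big)+\frac{\eta^2}{16}\ \le\ 1-\frac{\eta^2}{16}.\qquad∎\end{aligned}$$

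### 3.3 Assembling the List

*Proof of Theorem 2.2.* Call a finite set an *$a$-list* if, for every pair $(Q,R)$, it contains some $X$ with $\Lambda_\infty(X)\le e^a$.

John's theorem [5] provides $X_0\in\mathbb S^n_{++}$ with
$$n^{-1/2}\,x^\top X_0x\le u(x)\le n^{1/2}\,x^\top X_0x.$$
By (3), $\{X_0\}$ is an $a_0$-list for $a_0=\frac12\log n$.

Suppose that an $a$-list is given, where $0<a\le a_0$. Set
$$b=\tfrac13\min\{a,1\},\qquad p=\frac{\log(2n)}b,\qquad L=e^{a-2b}.$$
Then $p\ge1$ and $1<L\le\sqrt n$, so Lemma 3.3 applies. Its parameter satisfies
$$\eta=\tanh\frac{a-2b}2\ge\tanh\frac b2\ge\frac b3.$$
Perform $T=\lceil32\eta^{-2}\log(2n)\rceil$ rounds. In each round, add $\mathcal N(X)$ to the list for every current member $X$.

For a fixed pair, start from a member with $\Lambda_p\le e^a$, and take the step of Lemma 3.3 as long as $\Lambda_p>L$. If all $T$ steps are taken, the last matrix satisfies
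$$\Lambda_p^p\le e^{ap}e^{-T\eta^2/16}\le e^{ap}(2n)^{-2}=L^p.$$
In either case, the enlarged list contains a matrix with $\Lambda_p\le L$. For this matrix, $\Lambda_\infty\le(2n)^{1/p}L=e^{a-b}$. We have thus obtained an $(a-b)$-list. The logarithm of the size has grown by at most
$$CT\,\frac nL\log\frac2\eta\ \le\ C\,\psi(a)\,n\log n,\qquad\psi(a)=\begin{cases}e^{-a},&a\ge1,\\a^{-2}\log(2/a),&a<1.\end{cases}$$

Repeat this procedure while $a>a_*:=\frac12\log\gamma$. The processed values $a\ge1$ are spaced $1/3$ apart, so they contribute at most $4e^{-a_*}=4\gamma^{-1/2}$ to $\sum\psi(a)$. Values $a<1$ are processed only if $\gamma<e^2$. They form a geometric sequence with ratio $2/3$ and contribute at most $2a_*^{-2}\log(2/a_*)$. The total is at most $C\omega(\gamma)$.

We end with an $a$-list for some $a\le a_*$. Multiplying its members by $e^a$ gives $\mathcal L$. ∎

## 4 Sharpness of the Bounds in Theorem 2.1

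Condition (1) is sufficient for a good approximation, but it is not necessary. We therefore prove the lower bounds for a larger class of reductions. Call a reduction *$t$-accurate* if, for every finite feasible set and every ambiguity set, every minimizer of (DROred) is a $t$-approximation for (DRO). Every reduction with guarantee $t$ is $t$-accurate.

**Lemma 4.1.** *In a $t$-accurate reduction, each $Q\in\mathcal S_j$ satisfies $\lambda\tilde Q_j\preceq Q\preceq t\lambda\tilde Q_j$ for some $\lambda>0$, which may depend on $Q$.*

*Proof.* Let $x_-$ minimize and $x_+$ maximize $x^\top Qx$ subject to $x^\top\tilde Q_jx=1$, and put $\lambda=x_-^\top Qx_-$. Let $\mathcal P$ consist of the point mass at $Q$, and let $\mathcal X=\{x_-,(1-\varepsilon)x_+\}$ with $0<\varepsilon<1$. The reduced problem selects the second point, so $(1-\varepsilon)^2x_+^\top Qx_+\le t\lambda$. Now let $\varepsilon\to0$. ∎

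### 4.1 Guarantees up to the Spread

Let $k=\lfloor n/2\rfloor$, so that $k(n-k)=\lfloor n^2/4\rfloor$. Write $P_E$ for the orthogonal projection onto a subspace $E$. On $k$-dimensional subspaces we use the metric
$$d(E,F)=\|P_E-P_F\|=\max_{v\in F,\ |v|=1}|P_{E^\perp}v|,$$
which is the sine of the largest principal angle. Say that a symmetric matrix $Z$ *splits* $E$ if $v^\top Zv>w^\top Zw$ for all unit vectors $v\in E$ and $w\in E^\perp$.

**Lemma 4.2.** *There are $k$-dimensional subspaces $E_1,\dots,E_N$ with $E_i\cap E_j^\perp=\{0\}$ for all $i,j$ such that at least $2^{k(n-k)/2}$ matrices are needed to split all of them.*

*Proof.* We first show that the subspaces split by one matrix $Z$ lie in a single ball of radius $2^{-1/2}$. This is a form of the Davis–Kahan $\tan2\theta$ theorem [19], and we include the short argument.

If $Z$ splits $E$, there is a scalar $c$ such that $M=Z-cI$ is positive definite on $E$ and negative definite on $E^\perp$. The positive spectral subspace $F$ of $M$ then has dimension $k$. It belongs to the $k$ largest eigenvalues of $Z$, so it does not depend on $E$.

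Put $J=P_E-P_{E^\perp}$. The block decomposition along $E\oplus E^\perp$ shows that $MJ+JM\succ0$. Since $F$ is invariant under $M$, the compressions to $F$ satisfy $M_FJ_F+J_FM_F\succ0$, with $M_F\succ0$. Testing this inequality on eigenvectors of $J_F$ gives $J_F\succ0$. Hence $|P_{E^\perp}v|^2<1/2$ for all unit vectors $v\in F$, that is, $d(E,F)<2^{-1/2}$.

Now draw $E_1,E_2,\dots$ independently and uniformly. Almost surely, this sequence is dense and satisfies all the intersection conditions. Given $\varepsilon>0$, choose an initial segment that is an $\varepsilon$-net. If $K$ matrices split all of its members, then $K$ balls of radius $2^{-1/2}+\varepsilon$ cover the Grassmannian. By Lemma A.2,
$$K\ge(2^{-1/2}+\varepsilon)^{-k(n-k)}.$$
Since $K$ is an integer, a sufficiently small $\varepsilon$ gives the claim. ∎

*Proof of the lower bound in Theorem 2.1(i).* With the subspaces of Lemma 4.2, define
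$$Q_i=I+(s-1)P_{E_i}.$$
For $s=\kappa$ and $x\ne0$, we have $x^\top Q_ix\le\kappa|x|^2\le\kappa\,x^\top Q_jx$. Equality throughout would force $x\in E_i\cap E_j^\perp$. The spread of $\{Q_1,\dots,Q_N\}$ is therefore strictly below $\kappa$. By continuity, it is still at most $\kappa$ for some $s>\kappa$, which we now fix.

Let $t\le\kappa$, and let $X$ represent $Q_i$ in a $t$-accurate reduction. Lemma 4.1 gives $\lambda>0$ with
$$\lambda\,v^\top Xv\ \ge\ s/t\ >\ 1\ \ge\ \lambda\,w^\top Xw$$
for all unit vectors $v\in E_i$ and $w\in E_i^\perp$. Thus $X$ splits $E_i$, and Lemma 4.2 applies. ∎

### 4.2 Guarantees Between the Spread and Its Square

Here each scenario has one expensive direction and one cheap direction. The spread stays small as long as no expensive direction is close to a cheap one.

*Proof of the lower bound in Theorem 2.1(ii).* Put $\xi=\gamma^{-1/2}-\kappa^{-1/2}\in(0,1)$, and define $s$ by
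$$\sqrt\kappa/s=\tfrac12\big(\gamma^{-1/2}+\kappa^{-1/2}\big).$$
Then $1<s<\kappa$, and
$$\frac{s\xi}2=\sqrt\kappa-\frac s{\sqrt\kappa},\qquad\frac{\sqrt t}s\le1-\frac\xi2.\tag{4}$$
Let $N=\lfloor e^{n\xi^2/16}/3\rfloor$. If $N=0$, the bound is trivial. Otherwise, draw $N$ independent, uniformly distributed orthonormal pairs $(v_i,w_i)$, and set
$$Q_i=I+(s-1)v_iv_i^\top+(s^{-1}-1)w_iw_i^\top.$$

*Step 1: the spread.* A uniform unit vector $v$ and a fixed unit vector $w$ satisfy $\Pr(|v^\top w|>r)\le2e^{-nr^2/2}$ [20, Lemma 2.2]. Outside an event of probability at most $2N^2e^{-n\xi^2/8}\le2/9$, we thus have
$$|v_i^\top w_j|\le\xi/2\qquad\text{for all }i,j.\tag{5}$$

Assume (5), and write $D_v=I+(s-1)vv^\top$. On the plane spanned by $v_i$ and $w_j$, the matrix $D_{w_j}D_{v_i}$ has determinant $s^2$ and trace $2s+(s-1)^2(v_i^\top w_j)^2$. On the orthogonal complement, it is the identity. By (4), its largest eigenvalue $\lambda$ satisfies
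$$\sqrt\lambda-\frac s{\sqrt\lambda}=(s-1)|v_i^\top w_j|\le\sqrt\kappa-\frac s{\sqrt\kappa}.$$
Hence $\lambda\le\kappa$, and
$$Q_i\preceq D_{v_i}\preceq\kappa D_{w_j}^{-1}\preceq\kappa Q_j.$$

*Step 2: a fixed representative.* Suppose that $X$ represents $Q_i$ in a $t$-accurate reduction. With the scalar $\lambda$ of Lemma 4.1, we have $w_i^\top Xw_i\le1/(\lambda s)$ and $v_i^\top X^{-1}v_i\le t\lambda/s$. So $(v_i,w_i)$ belongs to
$$\mathcal C_X=\big\{(v,w):\ (v^\top X^{-1}v)(w^\top Xw)\le t/s^2\big\}.$$
For each fixed $X$, Lemma A.3, Markov's inequality and (4) give
$$\Pr(\mathcal C_X)\le(\sqrt t/s)^{n-1}\le e^{-n\xi/4}\le\frac1{3N}.\tag{6}$$

*Step 3: all representatives at once.* Let $m=2n^5$, and let $\mathcal E$ be the event that some $\mathcal C_X$ contains at least $m$ of the sampled pairs. Draw a second, independent sample of $N$ pairs. Let $\mathcal E'$ be the event that some $\mathcal C_X$ contains at least $m$ pairs of the first sample and none of the second. By (6), $\Pr(\mathcal E')\ge\frac23\Pr(\mathcal E)$.

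Each $\mathcal C_X$ is the preimage of a halfspace under the map $(v,w)\mapsto vv^\top\otimes ww^\top\in\mathbb R^{n^4}$. By the Sauer–Shelah lemma [13], these sets cut out at most
$$(2N+1)^{n^4+1}\le2^{n^5+n}$$
subsets of the $2N$ pairs. Exchange the $i$th pairs of the two samples with probability $1/2$, independently for each $i$. This preserves the joint distribution. A fixed subset with at least $m$ elements ends up entirely in the first sample with probability at most $2^{-m}$. Hence $\Pr(\mathcal E')\le2^{n-n^5}\le1/4$, and $\Pr(\mathcal E)\le3/8$.

Since $2/9+3/8<1$, some sample satisfies (5) and avoids $\mathcal E$. Its scenarios have spread at most $\kappa$, and every $t$-accurate reduction of them has size at least
$$\frac Nm\ge\frac{e^{n\xi^2/16}}{12n^5}.\qquad∎$$

**Remark.** Letting $\kappa\to\infty$ shows that the bound in Theorem 2.2 cannot be lowered below $n/(16\gamma)-\log(12n^5)$. For each fixed $\gamma$, it is therefore optimal up to a factor $O_\gamma(\log n)$. Section 4.1 shows that no bound of order $o(n^2)$ holds for $\gamma=1$.

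## 5 Extension to Ellipsoids and the Spectral Norm

All ellipsoids in this section are centered at the origin.

**Corollary 5.1.** *Let $D\subset\mathbb R^n$ be an origin-symmetric convex body, and let $\varepsilon>0$. There is a list of $\exp(O_\varepsilon(n\log n))$ ellipsoids such that, for all ellipsoids $E\subseteq D\subseteq F$, some member $G$ satisfies $E\subseteq G\subseteq(1+\varepsilon)F$.*

*Proof.* Write $F=\{x:x^\top Qx\le1\}$ and $E=\{x:x^\top Rx\le1\}$. Then $Q\preceq R$ for all such pairs. Apply Theorem 2.2 with $\gamma=(1+\varepsilon)^2$, and take the ellipsoids $\{x:x^\top Xx\le\gamma\}$ for $X\in\mathcal L$. ∎

**Corollary 5.2.** *In the spectral norm, every set of symmetric $n\times n$ matrices of diameter at most one can be covered by $\exp(O_\varepsilon(n\log n))$ balls of radius $1/2+\varepsilon$. Some finite set of this kind needs at least $2^{\lfloor n^2/4\rfloor/2}$ closed balls of radius $1/2$.*

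*Proof.* Translate the set $\mathcal M$ so that it contains $2I$. Then $I\preceq Q\preceq3I$ on $\mathcal M$. Apply Theorem 2.2 to $\mathcal A=\mathcal M$ and $\mathcal B=\mathcal M+I$ with $\gamma=1+\varepsilon/2$. For every $Q\in\mathcal M$, some $X\in\mathcal L$ satisfies
$$Q\preceq X\preceq\gamma(Q+I)\preceq Q+(1+2\varepsilon)I.$$
Thus $Q$ lies within distance $1/2+\varepsilon$ of $X-(1/2+\varepsilon)I$.

For the second claim, the subspaces of Lemma 4.2 satisfy $\|P_{E_i}-P_{E_j}\|<1$. Hence the matrices $sP_{E_i}$ form a set of diameter at most one for some $s>1$. If $\|sP_{E_i}-Z\|\le1/2$, the quadratic form of $Z$ is at least $s-1/2$ on unit vectors of $E_i$ and at most $1/2$ on unit vectors of $E_i^\perp$. So $Z$ splits $E_i$, and Lemma 4.2 applies. ∎

## 6 Conclusion

The spread of a cluster is a threshold for the reduction of matrix scenarios. A guarantee equal to the spread can require $\exp(\Omega(n^2))$ representatives. Any fixed relative slack lowers this number to $\exp(O(n\log n))$, and it stays exponential until the guarantee reaches the square of the spread.

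We have not determined whether the factor $\log n$ is necessary. The dependence on $\gamma$ is also open: for large $\gamma$, our upper and lower bounds scale as $\gamma^{-1/2}$ and $\gamma^{-1}$. The results concern the size of reductions, and we make no claim about computing them efficiently. As in [1], the reduction is chosen without knowledge of the feasible set or the ambiguity set.

## References

[1] K.-M. Aigner, S. Denzler, F. Liers, S. Pokutta, K. Sharma. Scenario reduction for distributionally robust optimization. arXiv:2503.11484, 2025.

[2] J. Dupačová, N. Gröwe-Kuska, W. Römisch. Scenario reduction in stochastic programming. *Math. Program.* 95, 2003.

[3] M. Goerigk, M. Khosravi. Optimal scenario reduction for one- and two-stage robust optimization. arXiv:2209.00499, 2022.

[4] C. Mostajeran, C. Grussler, R. Sepulchre. Geometric matrix midranges. *SIAM J. Matrix Anal. Appl.* 41, 2020.

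[5] F. John. Extremum problems with inequalities as subsidiary conditions. In *Studies and Essays Presented to R. Courant*, 1948.

[6] J. Bourgain, J. Lindenstrauss. On covering a set in $\mathbb R^N$ by balls of the same diameter. *Lecture Notes in Math.* 1469, 1991.

[7] A. Arman, A. Bondarenko, A. Prymak. Convex bodies of constant width with exponential illumination number. *Discrete Comput. Geom.* 74, 2025.

[8] C. A. Rogers. Covering a sphere with spheres. *Mathematika* 10, 1963.

[9] G. Pisier. Grothendieck's theorem, past and present. *Bull. Amer. Math. Soc.* 49, 2012.

[10] G. Pisier. *The Volume of Convex Bodies and Banach Space Geometry*. Cambridge University Press, 1989.

[11] M. Yannakakis. Expressing combinatorial optimization problems by linear programs. *J. Comput. System Sci.* 43, 1991.

[12] J.-M. Lasry, P.-L. Lions. A remark on regularization in Hilbert spaces. *Israel J. Math.* 55, 1986.

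[13] R. Vershynin. *High-Dimensional Probability*, Chapters 7 and 8. Cambridge University Press, 2018.

[14] S. Arora, S. Kale. A combinatorial, primal-dual approach to semidefinite programs. *J. ACM* 63, 2016.

[15] S. Aaronson. Limitations of quantum advice and one-way communication. *Theory Comput.* 1, 2005.

[16] D. Dadush, H. Jiang, V. Reis. A new framework for matrix discrepancy: partial coloring bounds via mirror descent. arXiv:2111.03171, 2021.

[17] J. Matoušek. *Lectures on Discrete Geometry*. Springer, 2002.

[18] H. Araki. On an inequality of Lieb and Thirring. *Lett. Math. Phys.* 19, 1990.

[19] C. Davis, W. M. Kahan. The rotation of eigenvectors by a perturbation. III. *SIAM J. Numer. Anal.* 7, 1970.

[20] K. Ball. An elementary introduction to modern convex geometry. In *Flavors of Geometry*, 1997.

[21] P.-A. Absil, A. Edelman, P. Koev. On the largest principal angle between random subspaces. *Linear Algebra Appl.* 414, 2006.

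## Appendix

**Lemma A.1.** *Let $q,\tau>0$ and $|z|^2\le qn\tau$. Put $\mu=N(z,\tau I)$ and $\nu=N(0,(1+q)\tau I)$. Every Borel set $G\subseteq\mathbb R^n$ satisfies $\nu(G)\ge\mu(G)^2(1+q)^{-3n/2}$.*

*Proof.* Completing the square gives
$$\int\Big(\frac{d\mu}{d\nu}\Big)^2d\nu=\Big(\frac{(1+q)^2}{1+2q}\Big)^{n/2}\exp\Big(\frac{|z|^2}{(1+2q)\tau}\Big)\le(1+q)^{n/2}e^{nq/(1+q)}.$$
Since $q/(1+q)\le\log(1+q)$, the right side is at most $(1+q)^{3n/2}$. Now apply the Cauchy–Schwarz inequality to $\mu(G)=\int_G(d\mu/d\nu)\,d\nu$. ∎

**Lemma A.2.** *Let $1\le k\le n/2$, let $F\subset\mathbb R^n$ be a fixed $k$-dimensional subspace, and let $E$ be a uniformly random one. Then $\Pr(d(E,F)\le r)\le r^{k(n-k)}$ for $0<r\le1$.*

*Proof.* The squared sines $x_1,\dots,x_k\in(0,1)$ of the principal angles have joint density proportional to
$$\prod_ix_i^{(n-2k-1)/2}(1-x_i)^{-1/2}\prod_{i<j}|x_i-x_j|;$$
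see [21]. Integrate over $(0,r^2)^k$, substitute $x_i=r^2y_i$, and use $(1-r^2y_i)^{-1/2}\le(1-y_i)^{-1/2}$. The resulting power of $r$ has exponent $2k+k(n-2k-1)+k(k-1)=k(n-k)$. ∎

**Lemma A.3.** *For $X\in\mathbb S^n_{++}$ and a uniformly random orthonormal pair $(v,w)$,*
$$\mathbb E\Big[\big((v^\top X^{-1}v)(w^\top Xw)\big)^{-(n-1)/2}\Big]=1.$$

*Proof.* Let $y$ be a uniform unit vector in $\mathbb R^d$, and let $M\succ0$. Computing the volume of an ellipsoid in polar coordinates gives
$$\mathbb E(y^\top My)^{-d/2}=(\det M)^{-1/2}.$$
By Cramer's rule, the compression of $X$ to $v^\perp$ has determinant $(\det X)\,v^\top X^{-1}v$. Given $v$, the vector $w$ is uniform on the unit sphere of $v^\perp$. Applying the formula first with $d=n-1$ and then with $d=n$ shows that the expectation equals
$$(\det X)^{-1/2}\,\mathbb E(v^\top X^{-1}v)^{-n/2}=1.\qquad∎$$
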